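# One Normalization Unit Makes Early-Stopped Gradient Descent Robust to Label Noise on All Data with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized networks can memorize corrupted labels, yet early stopping often keeps them accurate. Existing explanations need clustered data, special input distributions, or smooth label probabilities. With clean labels, a margin is enough. We study whether a margin is also enough with noisy labels, and prove two results. (i) For ordinary training in the kernel regime it is not. For every feature map there is a linearly separable distribution with margin $\gamma$ on which randomly flipping 1% of the labels defeats early-stopped gradient descent on the cross-entropy for $e^{\Omega(1/\gamma)}$ iterations. (ii) It is enough once the output passes through one scalar normalization unit with a trainable gain. Suppose labels are flipped with unknown, input-dependent probabilities at most $\rho<1/2$. In polynomially many steps, gradient descent either reaches test error $\rho+\varepsilon$, or visits weights at which training on *clean* labels would stall for some reweighting of the inputs. This theorem needs neither convexity nor linearization. We rule out the second outcome for wide networks of any fixed depth under a tangent margin, and for mean-field leaky networks of every width on linearly separable data.

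## 1 Introduction

A network trained on partly corrupted labels tends to learn the true labels first and to memorize the corrupted ones later. Li, Soltanolkotabi and Oymak [21] proved this for one-hidden-layer networks that stay near their initialization, on data made of very tight clusters. They asked for extensions to deeper networks, richer data and higher corruption levels, and for heuristics that improve robustness further.

Behind these problems is one question. *If gradient descent can learn a task from clean labels, can it learn the task from noisy labels by stopping early?* For clean labels, a general sufficient condition is that the gradients of the network separate the classes with a margin [7, 19]. Nothing else is required of the inputs.

We show that the answer under this condition depends on the output layer. With the usual linear output, a network in the kernel regime must travel an exponential distance before it copes with even a small amount of noise. So the mechanism of [21] does not extend to all data with a margin.

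One extra scalar unit removes the obstruction. With it, full-batch gradient descent on the usual losses tolerates every noise level below $1/2$ in polynomial time, without being told the level. The proof is a reduction from noisy training to clean training, and it is nearly independent of the architecture.

### 1.1 Prior Art

**Early stopping under label noise:** Hu, Li and Yu [17] and Ji, Li and Telgarsky [18] treat general distributions in the kernel regime. Their bounds involve the kernel norm needed to reproduce the labels or their conditional probabilities. That norm can be exponential in the inverse margin. Frei, Cao and Gu [14] handle adversarial noise for leaky networks of any width, but lose a square root or a factor $1/\gamma$ relative to the noise level. Other analyses use specific data models [2, 15, 23, 25].

**Noise-tolerant linear classification:** A known constant flip rate can be handled by correcting the loss [4, 27]. For input-dependent rates (Massart noise), Diakonikolas, Gouleakis and Tzamos [9] gave the first efficient distribution-free halfspace learner with error $\rho+\varepsilon$. This is the standard benchmark, since doing better is hard in general for statistical query algorithms [26].

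Later algorithms [5, 6, 12] weight each example by the inverse of its distance to the current hyperplane. Our unit induces similar weights, and we owe this idea to those papers. Their sample complexity is much better than ours. However, their updates are built from the noise bound, and their analysis compares linear predictors with a fixed separator. Our separating direction may change at every step. Also related are Massart boosting [10] and nonconvex surrogates for structured input distributions [11].

**Limits of convex losses:** Long and Servedio [24] showed that random label noise defeats convex potential minimization over linear predictors. Their example has finite support, so a universal kernel overcomes it. Daniely, Linial and Shalev-Shwartz [8] proved lower bounds for all kernels under adversarial noise. We adapt their strategy of symmetrization and polynomial inequalities to purely random noise and to the path of gradient descent.

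**Robust output layers:** Bounded losses [16], heavy-tailed links [1], logit clipping [30] and trainable noise layers [29] are common remedies for label noise. We know of no earlier guarantee of this kind that is distribution-free, polynomial-time, and valid for nonlinear networks under Massart noise.

### 1.2 Models

**Definition 1.1 ($\rho$-corrupted dataset).** Let $P$ be any input distribution, and let $\tilde y(x)\in\{\pm1\}$ be the true label. The observed label $y$ equals $-\tilde y(x)$ with probability $\rho(x)\le\rho<1/2$, and equals $\tilde y(x)$ otherwise. The function $\rho(\cdot)$ is arbitrary. The dataset consists of $n$ independent pairs $(x_i,y_i)$.

The *test error* of a predictor $g$ is $\mathbb P(\operatorname{sign}g(x)\ne y)$, with $\operatorname{sign}0=1$. Its *clean error* is $\mathbb P(\operatorname{sign}g(x)\ne\tilde y(x))$.

**Network model:** Let $g(\theta,x)$ be a network with scalar output and initial weights $\theta_0$. We write $\operatorname{err}(\theta)$ for its test error. During training we append one unit:

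$$f(\theta,b,x)=\lambda\,\psi(g(\theta,x)),\qquad \lambda=\xi+b^2,\qquad \psi(z)=\frac{z/\delta}{(1+z^2/\delta^2)^{(1-\kappa)/2}}. \tag{1.1}$$

The scalar $b$ is trained, and $\xi,\delta,\kappa$ are small fixed numbers. The map $\psi$ is local response normalization [20] on one channel, with exponent slightly below $1/2$. It is linear for $\kappa=1$ and is root-mean-square normalization for $\kappa=0$. It does not change the sign of the prediction.

The loss $\ell(f,y)$ is either least squares, $\frac12(y-f)^2$, or cross-entropy, $\log(1+e^{-2yf})$. In both cases $-\partial_f\ell=y-\mu(f)$, where $\mu(f)=f$ or $\mu(f)=\tanh f$. Starting from $b_0=\sqrt\xi$, we run

$$(\theta_{\tau+1},b_{\tau+1})=(\theta_\tau,b_\tau)-\eta\nabla\mathcal L(\theta_\tau,b_\tau),\qquad \mathcal L=\frac1n\sum_{i=1}^n\ell\big(f(\theta,b,x_i),y_i\big). \tag{1.2}$$

The population counterpart of $\mathcal L$ is denoted by $\mathcal R$.

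## 2 Main results

The following quantity does not involve the noise.

**Definition 2.1 (Clean margin).** Define

$$\operatorname{mar}(\theta)=\inf_Q\big\|\mathbb E_{x\sim Q}[\tilde y(x)\nabla g(\theta,x)]\big\|,$$

where $Q$ ranges over probability distributions with a density relative to $P$.

If some $u$ with $\|u\|\le1$ satisfies $\tilde y(x)\langle\nabla g(\theta,x),u\rangle\ge\gamma$ almost surely, then $\operatorname{mar}(\theta)\ge\gamma$.

A small margin is an obstacle to clean training. Suppose $Q$ witnesses $\operatorname{mar}(\theta)<\gamma$, and draw inputs from the distribution proportional to $Q/(1-\tilde y\tanh g)$. Because $1-\tanh z\le2\log(1+e^{-2z})$, the clean cross-entropy of $g$ on these inputs has gradient norm less than $2\gamma$ times its value.

Fix $\gamma\in(0,1]$, $\varepsilon\in(0,1/2]$ and $G\ge1$. Set

$$\xi=\frac{\varepsilon}{10},\qquad \delta=\gamma\xi^7,\qquad \kappa=\frac{\xi}{40\log(G/(\gamma\xi))},\qquad R=\frac{3072\,G^3}{\gamma^3\xi^4\kappa^2}. \tag{2.1}$$

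Let $\mathcal B$ be the ball of radius $R+1$ around $\theta_0$.

**Assumption 1 (Regular network).** There is a block $w$ of the coordinates of $\theta$ such that, for all inputs $x$ and all $\theta\in\mathcal B$,

$$\|\nabla_wg\|\le G,\qquad |g-\langle\nabla_wg,\,w-w_0\rangle|\le G. \tag{2.2}$$

Moreover, for some $\Gamma\ge G$, the full gradient $\nabla g$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz on $\mathcal B$.

Condition (2.2) is mild. Consider any network that ends in a linear head, $g=\langle w,h(\theta',x)\rangle$, with normalized features $\|h\|\le1$ and $\|w_0\|\le1$. It satisfies (2.2) with $G=1$, however deep or nonlinear $h$ is.

With independent random signs $\sigma_i$, define the Rademacher complexity

$$\mathfrak R_n=\mathbb E\sup_{\theta\in\mathcal B}\Big|\frac1n\sum_{i=1}^n\sigma_i\,g(\theta,x_i)\Big|.$$

**Theorem 2.2 (Main result).** Consider a $\rho$-corrupted dataset with $\rho+\varepsilon\le1/2$ and a network satisfying Assumption 1. There is an absolute constant $C$ such that the following holds whenever

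$$\max\Big\{\eta,\ \mathfrak R_n,\ \sqrt{\log(2/p)/n}\Big\}\le(\gamma\varepsilon/\Gamma)^C.$$

With probability at least $1-p$, gradient descent (1.2) has an iterate $\tau\le R^2/\eta$ such that $\|\theta_\tau-\theta_0\|\le R$ and

$$\operatorname{err}(\theta_\tau)\le\rho+\varepsilon/2\qquad\text{or}\qquad\operatorname{mar}(\theta_\tau)<\gamma. \tag{2.3}$$

In particular, if the clean margin is at least $\gamma$ on $\mathcal B$, this iterate has test error at most $\rho+\varepsilon/2$.

**Robustness.** Neither (1.2) nor (2.1) involves $\rho$. If the flip rate is constant, the test error equals $\rho+(1-2\rho)\cdot(\text{clean error})$. Test error $\rho+\varepsilon$ then means that the true labels are recovered up to error $\varepsilon/(1-2\rho)$.

**Early stopping time.** At the largest allowed step size, the number of iterations is polynomial in $\Gamma$, $1/\gamma$ and $1/\varepsilon$. By Hoeffding's inequality, a noisy validation set of size $O(\varepsilon^{-2}\log(R/(\eta p)))$ selects an iterate within $\varepsilon/2$ of the best one, with probability $1-p$.

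**Overparameterization.** The number of weights does not appear in the theorem. In both corollaries below, the sample size is independent of the width.

For the first corollary, let $\|x\|\le1$ and consider the depth-$L$, width-$k$ network

$$h_0=x,\qquad h_l=\phi(W_lh_{l-1})/\sqrt k,\qquad g=v^\top h_L. \tag{2.4}$$

The vector $v\in\{\pm1\}^k$ is uniformly random and stays fixed. All matrices $W_l$ are trained, starting from independent $\mathcal N(0,1)$ entries. The derivatives $\phi'$ and $\phi''$ are bounded. For $L=1$ this is the network of [21], with random output signs.

**Corollary 2.3 (Deep networks).** Let $\rho+\varepsilon\le1/2$. Suppose that, with probability at least $1-p$ over the initialization, some $u$ with $\|u\|\le1$ satisfies

$$P\big(\tilde y(x)\langle\nabla g(\theta_0,x),u\rangle<2\gamma\big)\le p/n. \tag{2.5}$$

There are constants $C_1,C_2$, depending only on $L$ and $\phi$, with the following property. Take $G=C_1\sqrt{\log(3n/p)}$ and suppose that

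$$\min\{n,k,1/\eta\}\ge\Big(\frac{\log(3n/p)}{\gamma\varepsilon}\Big)^{C_2}.$$

Then, with probability at least $1-5p$, some iterate $\tau\le R^2/\eta$ has test error at most $\rho+\varepsilon$.

Condition (2.5) is a tangent margin condition of the kind used for clean labels in [7, 19].

The second corollary lies outside the kernel regime. Let $\|x\|\le1$, fix signs $v_j$, and use the mean-field scaling

$$g(W,x)=\frac1k\sum_{j=1}^kv_j\,\phi\big(\sqrt k\,\langle w_j,x\rangle\big). \tag{2.6}$$

Assume $\phi(0)=0$, $0<\alpha\le\phi'\le1$, $|\phi''|\le1$ and $|\phi(z)-z\phi'(z)|\le1$. The centered leaky softplus is an example. The curvature of this model does not vanish as the width grows.

**Corollary 2.4 (Any width, without linearization).** Let $\rho+\varepsilon\le1/2$, and suppose $\tilde y(x)\langle w^*,x\rangle\ge\gamma/\alpha$ almost surely for some unit vector $w^*$. Take $G=2$, any $k\ge1$, and any initialization with $\|W_0\|_F\le1$. If $n/\log(2/p)$ and $1/\eta$ are at least $(\gamma\varepsilon)^{-C}$, then with probability at least $1-p$ some iterate $\tau\le R^2/\eta$ has test error at most $\rho+\varepsilon$.

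### 2.1 Without the unit, a linearized network must travel exponentially far

Consider the model $f(x)=z+\langle w,\Phi(x)\rangle$, where $\Phi$ maps into the unit ball of a Hilbert space. After rescaling, this covers the linearization of any network. In this subsection $\mathcal R(f)$ is the cross-entropy risk of $f$ on noisy labels.

**Theorem 2.5 (Random noise defeats the kernel regime).** For each $\rho\in(0,1/2)$ there are constants $c,C>0$ with the following property. Let $\gamma\le c$ and $d\ge\gamma^{-3}$, and let $\Phi$ be any such feature map on $\{\pm1/\sqrt d\}^d$. There is a distribution, linearly separable with margin $\gamma$, such that the following hold when every label is flipped with probability $\rho$.

1. Suppose $\sup_x|f(x)-z-\langle w,\Phi(x)\rangle|\le c$ for some $z\in\mathbb R$ and some $\|w\|\le e^{c/\gamma}$. If $\mathcal R(f)$ exceeds the risk of the best constant by at most $c$, then $f$ has clean error at least $0.4$.

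2. Run gradient descent on the empirical cross-entropy from $(z,w)=0$, with $\eta\le1/2$ and $n\ge C$. With probability at least $0.99$, every iterate with $0<\eta\tau\le\min\{cn,e^{c/\gamma}\}$ has clean error at least $c$. If also $\eta\tau\ge C$, the clean error is at least $0.4$.

Part 1 also covers later iterates with $cn<\eta\tau\le e^{c/\gamma}$. Each of them either has clean error at least $0.4$, or has overfitted so much that a constant has better test loss. The exponent $1/\gamma$ matches, up to logarithms, that of the kernel learner in [28].

Now take $\Phi=(x,\Phi_0(x))/\sqrt2$, where $\Phi_0$ is any feature map of norm at most one. With clean labels, gradient descent on the cross-entropy learns this distribution in polynomial time, by the usual margin argument. With 1% noise it fails as above. With the same noise and the unit (1.1), it succeeds again in polynomial time. Indeed, Theorem 2.2 applies with $G=\Gamma=2$, margin $\gamma/\sqrt2$ and $\mathfrak R_n=O(R/\sqrt n)$.

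### 2.2 Key Technical Ideas

The unit makes $|f|$ close to the gain $\lambda$ on all inputs away from the decision boundary. While $\mu(\lambda)$ is a little below $1-2\rho$, the expected residual has the sign of the true label at every input. The noisy gradient is then a clean gradient for a reweighted distribution.

This alone is not enough, since a network can make all the weights of that distribution vanish by inflating $|g|$. Here the exponent $\kappa>0$ matters. The unit is almost homogeneous, so $\|w-w_0\|$ is tied to the gain by an approximate balance law of the type studied in [13]. The gradient therefore stays large while the gain is small. The loss is bounded below, so the gain must eventually rise.

Finally, the gain rises only when the correlation between predictions and labels is roughly $\mu(\lambda)$ or more. When $\mu(\lambda)$ approaches $1-2\rho$, the error is therefore close to $\rho$.

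For the lower bound, noise makes the cross-entropy penalize large outputs. A bounded predictor of moderate norm behaves like a bounded polynomial of low degree, and such a polynomial barely changes across a gap of width $\gamma$.

## 3 Conclusions

A margin does not make early stopping robust in the kernel regime. After one normalization unit is added, it does, for a broad class of networks and for every noise level below $1/2$.

Several questions remain. Our polynomials have large degree, and we treat binary labels and smooth networks. For input-dependent noise we obtain error $\rho+\varepsilon$ rather than the Bayes error, so we do not recover the exact correction that [21] obtains on tight clusters. We also leave open whether unmodified networks outside the kernel regime are robust on all data with a margin.

## 4 Technical Approach and General Theory

We derive Theorem 2.2 from a deterministic result on inexact gradient descent for the population risk. Throughout, Assumption 1 holds and $\rho+\varepsilon\le1/2$. Put

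$$\beta=1-2\rho\ge20\xi,\qquad r=\frac{128G^2}{\gamma^2\xi^2\kappa},\qquad M=2Gr,\qquad a_*=\frac{\xi^2\kappa}{2M}.$$

Then $\xi\le1/20$, $R=6/(\gamma a_*)$ and $1/\xi\le r\le R$.

### 4.1 Structure of the normalization unit

**Lemma 4.1.** The unit has the following properties.

(a) For all $z$, we have $0<\psi'(z)\le1/\delta$, $|\psi''(z)|\le2/\delta^2$ and $|z\psi'(z)-\kappa\psi(z)|\le G\psi'(z)$.

(b) If $|z|\le M$, then $\psi'(z)\ge\kappa/(2M)$ and $|\psi(z)|\le1+\xi$.

(c) If $|z|\ge\delta/\sqrt\xi$, then $|\psi(z)|\ge1-\xi$. Otherwise $\psi'(z)\ge\xi^{3/2}/(2\delta)$.

By (2.2), $|g|\le G(R+2)$ on $\mathcal B$. Combining this with part (a) and the chain rule gives a number $S\le(\Gamma/(\gamma\varepsilon))^{O(1)}$ with the following property. For $\theta\in\mathcal B$ and $|\lambda|\le5/\xi$, the loss of each example, its gradient, and the Lipschitz constant of that gradient are all at most $S$. This holds in the coordinates $(\theta,\lambda)$ and in the coordinates $(\theta,b)$.

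### 4.2 Meta result on learning with inexact gradients

Let $\mathcal Z=\{(\theta,\lambda):\|\theta-\theta_0\|\le R,\ 0\le\lambda\le1/\xi\}$ and $\zeta=R^{-3}$.

**Theorem 4.2 (Inexact gradient descent).** Let $\eta\le\min\{1/(2S),R^{-2}\}$. Consider updates

$$\theta_{\tau+1}=\theta_\tau+\eta D_\tau,\qquad b_{\tau+1}=b_\tau(1+2\eta\hat A_\tau),\qquad b_0=\sqrt\xi.$$

Suppose that $\|(D_\tau,\hat A_\tau)+\nabla_{(\theta,\lambda)}\mathcal R(\theta_\tau,\lambda_\tau)\|\le\zeta$ whenever $(\theta_\tau,\lambda_\tau)\in\mathcal Z$. Then some $\tau\le R^2/\eta$ satisfies $\|\theta_\tau-\theta_0\|\le R$ and (2.3).

**Lemma 4.3 (Sample gradients).** Under the hypotheses of Theorem 2.2, with probability at least $1-p$,

$$\sup_{\mathcal Z}\|\nabla_{(\theta,\lambda)}(\mathcal L-\mathcal R)\|\le\zeta.$$

Gradient descent (1.2) has the form in Theorem 4.2, with $(D_\tau,\hat A_\tau)=-\nabla_{(\theta,\lambda)}\mathcal L$. These two statements therefore imply Theorem 2.2.

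## 5 Proofs

### 5.1 Proofs for General Theory

#### 5.1.1 Proof of Lemma 4.1

Write $u=z/\delta$ and $U=1+u^2$. Differentiating gives

$$\delta\psi'=(1+\kappa u^2)U^{\frac{\kappa-3}2},\qquad \delta^2\psi''=(\kappa-1)u(3+\kappa u^2)U^{\frac{\kappa-5}2},\qquad z\psi'-\kappa\psi=(1-\kappa)uU^{\frac{\kappa-3}2}.$$

Hence $\delta\psi'\le1$ and $\delta^2|\psi''|\le3|u|/U\le2$. Also

$$\frac{|z\psi'-\kappa\psi|}{\psi'}\le\frac{\delta|u|}{1+\kappa u^2}\le\frac{\delta}{2\sqrt\kappa}.$$

Let $N=G/(\gamma\xi)\ge20$. Then $\delta^2/(4\kappa)=10\gamma^2\xi^{13}\log N\le G^2$, which proves (a).

For (b), we have $\psi'\ge\kappa/\sqrt{\delta^2+z^2}\ge\kappa/(2M)$. Since $1/\kappa\le7N^2$, we also have $2M/\delta=512G^3/(\gamma^3\xi^9\kappa)\le N^{14}$. Therefore

$$|\psi|\le U^{\kappa/2}\le(2M/\delta)^\kappa\le e^{14\xi/40}\le1+\xi.$$

For (c), if $u^2\ge1/\xi$ then $|\psi|\ge|u|/\sqrt U\ge1-\xi$. Otherwise $\delta\psi'\ge U^{-3/2}\ge\xi^{3/2}/2$. ∎

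#### 5.1.2 Proof of Theorem 4.2

Let $T$ be the first index, possibly infinite, at which one of the following conditions fails:

$$\|\theta_\tau-\theta_0\|\le R,\qquad\|w_\tau-w_0\|\le r,\qquad\mu(\lambda_\tau)\le\beta-2\xi,\qquad\operatorname{mar}(\theta_\tau)\ge\gamma. \tag{5.1}$$

The first three hold at $\tau=0$. If $T=0$ we are done, so assume $T\ge1$.

For either loss, the third condition implies $\lambda_\tau\le1/\xi$. Thus $(\theta_\tau,\lambda_\tau)\in\mathcal Z$ for $\tau<T$. We will use that $\mu$ is odd, increasing, 1-Lipschitz, and concave on $[0,\infty)$.

**Step 1: The noise acts as a reweighting.** Fix $\tau<T$ and drop the index. By (2.2), $|g|\le G+Gr\le M$. Lemma 4.1(b) and concavity give

$$|\mu(f)|\le(1+\xi)\mu(\lambda)\le\beta-\xi.$$

Let $e(x)=\mathbb E[y\mid x]-\mu(f(x))$ be the expected residual. Since $\tilde y(x)\,\mathbb E[y\mid x]\in[\beta,1]$,

$$\xi\le\tilde y(x)\,e(x)\le2\qquad\text{for all }x.$$

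Define

$$a=\lambda\,\mathbb E\big[|e|\,\psi'(g)\big],\qquad A=-\partial_\lambda\mathcal R=\mathbb E[e\,\psi(g)].$$

Since $\lambda\ge\xi$, Lemma 4.1(b) gives $a\ge a_*$. It also gives $|A|\le2(1+\xi)$, so $|\hat A|\le3$.

Let $Q$ have density proportional to $|e|\psi'(g)$ relative to $P$. Then

$$-\nabla_\theta\mathcal R=\lambda\,\mathbb E[e\,\psi'(g)\nabla g]=a\,\mathbb E_Q[\tilde y\nabla g].$$

The margin condition yields

$$\|\nabla_\theta\mathcal R\|\ge\gamma a\ge\gamma a_*=6/R. \tag{5.2}$$

**Step 2: The time $T$ is short.** For $\tau<T$, the step in $(\theta,b)$ has length at most one, so it stays in the region where $\mathcal R$ is $S$-smooth. In these coordinates the gradient error is at most $2\zeta/\sqrt\xi\le3/R$. The descent inequality for inexact gradients and (5.2) give

$$\mathcal R_{\tau+1}\le\mathcal R_\tau-\frac\eta2\|\nabla_{(\theta,b)}\mathcal R_\tau\|^2+\frac\eta2\Big(\frac3R\Big)^2\le\mathcal R_\tau-\frac\eta4\|\nabla_\theta\mathcal R_\tau\|^2.$$

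Initially $|f|\le2\xi(1+\xi)$, so $\mathcal R_0\le1$. The risk is nonnegative, and therefore

$$\gamma^2\sum_{\tau<T}\eta a_\tau^2\le\sum_{\tau<T}\eta\|\nabla_\theta\mathcal R_\tau\|^2\le4. \tag{5.3}$$

Combining this with (5.2) and $\|D_\tau\|\le\frac32\|\nabla_\theta\mathcal R_\tau\|$, we obtain

$$\eta T\le\frac{R^2}9,\qquad\sum_{\tau<T}\eta a_\tau\le\frac4{\gamma^2a_*}=\frac{r^2}{8G},\qquad\|\theta_T-\theta_0\|\le\frac32\cdot\frac{4}{6/R}=R. \tag{5.4}$$

So $T$ is finite, and the first condition in (5.1) still holds at $T$.

**Step 3: The balance law.** For $\tau<T$,

$$\lambda_{\tau+1}-\lambda_\tau=b_\tau^2\big(4\eta\hat A_\tau+4\eta^2\hat A_\tau^2\big). \tag{5.5}$$

This increment is at most $15\eta/\xi\le\xi$, and it is nonpositive when $\hat A_\tau\le0$. In particular $b_T^2=\lambda_T-\xi\le1/\xi$.

Summing (5.5) gives $\sum_{\tau<T}\eta b_\tau^2\hat A_\tau\le b_T^2/4$. Next, apply $s\le\log(1+s)+s^2$, valid for $|s|\le1/2$, to $s=2\eta\hat A_\tau$. This gives

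$$\sum_{\tau<T}\eta\xi\hat A_\tau\le\frac\xi4\log\frac{b_T^2}{\xi}+18\xi\eta^2T\le\frac{b_T^2}4+1.$$

Add the two bounds and use $|A_\tau-\hat A_\tau|\le\zeta$:

$$\sum_{\tau<T}\eta\lambda_\tau A_\tau\le\frac1{2\xi}+1+\frac{\zeta\eta T}\xi\le\frac1\xi. \tag{5.6}$$

On the other hand, (2.2) and Lemma 4.1(a) show that at each $\tau<T$,

$$\begin{aligned}
\langle-\nabla_w\mathcal R,\,w-w_0\rangle&=\lambda\,\mathbb E\big[e\,\psi'(g)\langle\nabla_wg,\,w-w_0\rangle\big]\\
&\le\lambda\,\mathbb E[e\,\psi'(g)\,g]+Ga\\
&\le\kappa\lambda A+2Ga.
\end{aligned}$$

Expand $\|w_{\tau+1}-w_0\|^2$ and sum over $\tau<T$. By (5.3), (5.4) and (5.6),

$$\begin{aligned}
\|w_T-w_0\|^2&\le2\kappa\sum\eta\lambda_\tau A_\tau+4G\sum\eta a_\tau+2\zeta r\eta T+\eta^2\sum\|D_\tau\|^2\\
&\le\frac{2\kappa}\xi+\frac{r^2}2+1+9\eta<r^2.
\end{aligned}$$

The second condition in (5.1) therefore also holds at $T$. If $\operatorname{mar}(\theta_T)<\gamma$, the theorem holds with $\tau=T$. It remains to treat the case $\mu(\lambda_T)>\beta-2\xi$.

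**Step 4: The gain rises while few inputs are near the boundary.** Let $T'$ be the last index before $T$ with $\mu(\lambda_{T'})\le\beta-4\xi$. It exists because $\lambda_0=2\xi$. Since $\mu$ is 1-Lipschitz and each increment is at most $\xi$, we have $\lambda_T-\lambda_{T'+1}\ge\xi$. By the bounds following (5.5), at least $\xi^2/(15\eta)$ indices in $(T',T)$ have $\hat A_\tau>0$.

Call an index $\tau<T$ *crowded* if $P(|g(\theta_\tau,x)|<\delta/\sqrt\xi)\ge\xi$. At a crowded index, Lemma 4.1(c) gives

$$a_\tau\ge\xi^3\cdot\frac{\xi^{3/2}}{2\delta}=\frac1{2\gamma\xi^{5/2}}.$$

By (5.3), there are at most $16\xi^5/\eta<\xi^2/(15\eta)$ crowded indices. So some $\tau\in(T',T)$ is not crowded and has $\hat A_\tau>0$.

**Step 5: This iterate is accurate.** At this index $A\ge-\zeta\ge-\xi$ and $\mu(\lambda)>\beta-4\xi$.

The product $\mu(\lambda\psi(g))\,\psi(g)$ is always nonnegative. On a set of probability at least $1-\xi$ we have $|\psi(g)|\ge1-\xi$, and there the product is at least $(1-\xi)^2\mu(\lambda)$. Hence

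$$\mathbb E[y\,\psi(g)]=A+\mathbb E\big[\mu(\lambda\psi(g))\,\psi(g)\big]\ge-\xi+(1-\xi)^3(\beta-4\xi)\ge\beta-8\xi.$$

On the same set $|\psi(g)-\operatorname{sign}g|\le\xi$. Off that set the difference is at most one. Thus $\mathbb E[y\operatorname{sign}g]\ge\beta-10\xi$, and

$$\operatorname{err}(\theta_\tau)=\frac{1-\mathbb E[y\operatorname{sign}g]}2\le\rho+5\xi=\rho+\frac\varepsilon2.\qquad∎$$

#### 5.1.3 Proof of Lemma 4.3

Let $\Delta$ be the supremum of $|\mathcal L-\mathcal R|$ over $\theta\in\mathcal B$ and $|\lambda|\le5/\xi$.

Since $\psi(0)=0$ and $\psi$ is $1/\delta$-Lipschitz, the contraction inequality bounds the Rademacher complexity of the functions $\lambda\psi(g)$ by $10\mathfrak R_n/(\xi\delta)$. On the range of these functions, $\ell(\cdot,y)$ has a polynomially bounded Lipschitz constant. Also $\ell(0,y)$ does not depend on $y$. Symmetrization, a second contraction, and the bounded differences inequality give, with probability at least $1-p$,

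$$\Delta\le(\Gamma/(\gamma\varepsilon))^{O(1)}\Big(\mathfrak R_n+\sqrt{\log(2/p)/n}\Big)\le\frac{\zeta^2}{8S}.$$

The last step holds when $C$ is large enough.

The function $\mathcal L-\mathcal R$ is $2S$-smooth. By Taylor's theorem, at any point of $\mathcal Z$ its derivative in any unit direction is at most $2\Delta/s+Ss$, for every $s\in(0,1]$. Take $s=\zeta/(2S)$. ∎

### 5.2 Proofs for Neural Networks

#### 5.2.1 Proof of Corollary 2.3

Constants $C$ in this proof depend only on $L$ and $\phi$. We first bound the Hessian, following the method of [22]. Define

$$z_l=W_lh_{l-1},\qquad\chi_L=v,\qquad\omega_l=\phi'(z_l)\odot\chi_l/\sqrt k,\qquad\chi_{l-1}=W_l^\top\omega_l\quad(l\ge2).$$

Then $\nabla_{W_l}g=\omega_lh_{l-1}^\top$.

Fix $x$. At initialization, with probability at least $1-2Le^{-k/2}$, we have $\|W_1x\|\le2\sqrt k$ and $\|W_l\|\le3\sqrt k$ for $l\ge2$. On this event $\|h_l\|\le C$. Moreover, each $\chi_l$ is the image of $v$ under a matrix that has norm at most $C$ and is independent of $v$. By Hoeffding's inequality, with total failure probability at most $p^2/n$, we also have

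$$|g(\theta_0,x)|\le C\sqrt{\log(3n/p)},\qquad\max_l\|\chi_l\|_\infty\le C\sqrt{\log(3kn/p)}.$$

Suppose all these bounds hold. Since $R+1\le\sqrt k$, we have $\|h_l\|,\|\omega_l\|\le C$ throughout $\mathcal B$. Hence $\|\nabla g\|\le C$ there.

Let a dot denote differentiation along a unit direction in parameter space. Forward induction gives $\|\dot z_l\|\le C$ and $\|\dot h_l\|\le C/\sqrt k$. Let $E_l$ be the supremum of $1+\|\chi_l\|_\infty+\|\dot\chi_l\|$ over $\mathcal B$ and over unit directions. Then $E_L=2$, and

$$\|\dot\omega_l\|\le CE_l/\sqrt k,\qquad\|\dot\chi_{l-1}\|\le CE_l.$$

Integrating the second bound from $\theta_0$ gives $E_{l-1}\le C\sqrt{\log(3kn/p)}+C(R+1)E_l$. Differentiating $\omega_lh_{l-1}^\top$, we conclude that

$$\sup_{\mathcal B}\|\nabla^2g(\cdot,x)\|\le\iota:=C(R+1)^L\sqrt{\log(3kn/p)/k}.$$

Call $x$ *good* if these bounds hold and $\tilde y(x)\langle\nabla g(\theta_0,x),u\rangle\ge2\gamma$. By Markov's inequality and (2.5), with probability at least $1-2p$ over the initialization, the good inputs have mass at least $1-2p/n$. Fix such an initialization, and let $P'$ be $P$ conditioned on the good inputs. The dataset can be coupled with one drawn from $P'$ so that the two agree with probability at least $1-2p$.

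Under $P'$, Taylor's theorem gives, on $\mathcal B$,

$$|g-\langle\nabla g,\theta-\theta_0\rangle|\le|g(\theta_0,x)|+\iota(R+1)^2,\qquad\operatorname{mar}(\theta)\ge2\gamma-\iota(R+1).$$

Comparing $g$ with its linearization also gives

$$\mathfrak R_n\le\frac{C\big(\sqrt{\log(3n/p)}+R\big)}{\sqrt n}+\iota(R+1)^2.$$

Choose $C_1$ large and then $C_2$ large. Assumption 1 holds with $w=\theta$ and $\Gamma=G$, the margin is at least $\gamma$ on $\mathcal B$, and the numerical hypothesis of Theorem 2.2 holds. Apply the theorem under $P'$. Returning to $P$ adds at most $2p/n\le\varepsilon/2$ to the error. ∎

#### 5.2.2 Proof of Corollary 2.4

We have $\nabla_{w_j}g=v_j\phi'(\sqrt k\langle w_j,x\rangle)\,x/\sqrt k$. So $\|\nabla g\|\le1$, and the block-diagonal Hessian has norm at most one. The assumption on $\phi(z)-z\phi'(z)$ gives $|g-\langle\nabla g,W\rangle|\le1$. Since $\|W_0\|_F\le1$, Assumption 1 holds with $w=W$ and $G=\Gamma=2$.

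As in [3, 14], use the unit direction with blocks $v_jw^*/\sqrt k$. Because $\phi'\ge\alpha$, it shows that $\operatorname{mar}(W)\ge\gamma$ for every $W$.

It remains to bound $\mathfrak R_n$. Let

$$Z=\sup_u\frac{\big|\frac1n\sum_i\sigma_i\phi(\langle u,x_i\rangle)\big|}{1+\|u\|^2}.$$

By contraction, the supremum of the numerator over $\|u\|\le2^j$ has expectation at most $2^{j+1}/\sqrt n$. Summing over dyadic shells gives $\mathbb EZ\le C/\sqrt n$. On $\mathcal B$ we have $\frac1k\sum_j\|\sqrt kw_j\|^2\le(R+2)^2$, so $\mathfrak R_n\le CR^2/\sqrt n$. Theorem 2.2 now applies. ∎

### 5.3 Proof of the Lower Bound (Theorem 2.5)

**Constants.** Let $\beta=1-2\rho$, $\mu_*=\beta/10$ and $z_*=\operatorname{artanh}\mu_*$. Define

$$B(z)=\log\cosh z-\log\cosh z_*-\mu_*(z-z_*)\ge0.$$

By strict convexity, $B(z)\ge B_0:=B(0)>0$ for all $z\le0$. Set

$$s_0=\frac{100z_*^2}{B_0},\qquad c_2=\frac{\mu_*^2}{8(1+s_0)},\qquad\omega=\min\Big\{\frac{B_0}{100},\frac{c_2}{20}\Big\},\qquad c_1=\frac{\rho\,\omega B_0}{2400},$$

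and let $K=\lfloor c_1/\gamma\rfloor$. The constant $c$ is chosen last, sufficiently small in terms of $\rho$. Then $C$ is chosen sufficiently large.

**Step 1: A direction in which every predictor is nearly a polynomial.** Write $x=\sigma/\sqrt d$ with $\sigma\in\{\pm1\}^d$, and expand $\Phi(x)=\sum_{I\subseteq[d]}\hat\Phi_I\prod_{i\in I}\sigma_i$. For $u\in\{\pm1\}^d$ put

$$\Phi_j(u)=\sum_{|I|=j}\hat\Phi_I\prod_{i\in I}u_i.$$

By Parseval's identity, the average of $\sum_j\|\Phi_j(u)\|^2$ over $u$ is at most one. Fix $u$ for which this sum is at most one, and let $w^*=u/\sqrt d$.

For $|t|\le1/2$, draw the $\sigma_i$ independently with means $tu_i$. Then $\mathbb E\,\Phi(x)=\sum_jt^j\Phi_j(u)$. Let $P_t$ be this law conditioned on $|\langle w^*,x\rangle-t|\le\gamma$. By Hoeffding's inequality, the discarded event has probability at most $2e^{-d\gamma^2/2}\le2^{-K}$.

Write $\bar f(t)=\mathbb E_{P_t}f$, and suppose $\sup_x|f-z-\langle w,\Phi\rangle|\le\iota$. Truncating the series at degree $K$ gives a polynomial $q$ of degree at most $K$ with

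$$\sup_{|t|\le1/2}|\bar f(t)-q(t)|\le3\|w\|2^{-K}+\iota. \tag{5.7}$$

**Step 2: The distribution.** Let $J=\{t:2\gamma\le|t|\le1/2\}$. Let $q$ be any polynomial of degree at most $K$, and let $m$ be the maximum of $|q|$ on $[-1/2,1/2]$. Bernstein's inequality gives $|q'(t)|\le Km/\sqrt{1/4-t^2}\le3Km$ for $|t|\le1/4$.

Hence $m\le\max_J|q|+6\gamma Km$. Since $\gamma K\le1/12$, this gives $m\le2\max_J|q|$, and so

$$|q(2\gamma)-q(-2\gamma)|\le24\gamma K\max_J|q|.$$

By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q(2\gamma)-q(-2\gamma)$ is integration against a signed measure $\nu$ on $J$ of total variation at most $24c_1$. Let $\pi$ be $|\nu|$ normalized to a probability measure. Write $\bar f_\pm=\bar f(\pm2\gamma)$. Using (5.7),

$$|\bar f_+-\bar f_-|\le24c_1\,\mathbb E_\pi|\bar f|+12\|w\|2^{-K}+4\iota. \tag{5.8}$$

Define

$$P_{\rm near}=0.55\,P_{2\gamma}+0.45\,P_{-2\gamma},\qquad P=(1-\omega)P_{\rm near}+\omega\int P_t\,d\pi(t),$$

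and let $\tilde y(x)=\operatorname{sign}\langle w^*,x\rangle$. This distribution has margin at least $\gamma$.

**Step 3: Proof of part 1.** Take $c\le B_0/100$. The constant $z_*$ has loss at most $0.9$ on either label, so the hypothesis gives

$$\mathcal R(f)\le\mathcal R(z_*)+B_0/100\le1.$$

At each input, both labels have probability at least $\rho$. The expected loss there is therefore at least $2\rho|f(x)|$, and it follows that $\mathbb E_\pi|\bar f|\le1/(2\rho\omega)$. For small $c$, inequality (5.8) now gives $|\bar f_+-\bar f_-|\le B_0/100$.

Let $\mathcal R_{\rm near}$ be the risk under $P_{\rm near}$. Losses are nonnegative, so

$$\mathcal R_{\rm near}(f)-\mathcal R_{\rm near}(z_*)\le\frac{\omega+B_0/100}{1-\omega}\le0.021B_0.$$

On the other hand, the identity $\ell(f,y)=\log(2\cosh f)-yf$ gives

$$\mathcal R_{\rm near}(f)-\mathcal R_{\rm near}(z_*)=\mathbb E_{\rm near}B(f)-0.495\,\beta\,(\bar f_+-\bar f_-).$$

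Thus $\mathbb E_{\rm near}B(f)\le0.026B_0$, which implies $P_{\rm near}(f\le0)\le0.026$. The clean error is at least $0.99\,(0.45-0.026)>0.4$.

**Step 4: Proof of part 2.** Write $\theta=(z,w)$ and $s=\eta\tau$. The empirical loss is convex and 2-smooth, and its gradient has norm at most $3$. The standard bounds for gradient descent with $\eta\le1/2$ give

$$\mathcal L(\theta_\tau)\le\mathcal L(\theta')+\frac{\|\theta'\|^2}{2s}\quad\text{for all }\theta',\qquad\|\theta_\tau\|\le\min\{\sqrt{2s},\,3s\}. \tag{5.9}$$

By the Rademacher bound for linear classes and Markov's inequality, both of the following hold with probability at least $0.99$:

- On the ball $\|\theta\|\le\sqrt{2cn}$, we have $|\mathcal L-\mathcal R|\le O(\sqrt c)\le B_0/400$.
- The sample mean of $y\cdot(1,\Phi(x))$ is within $\omega$ of its expectation.

Suppose first that $s_0\le s\le\min\{cn,e^{c/\gamma}\}$. Taking $\theta'=(z_*,0)$ in (5.9) gives $\mathcal R(\theta_\tau)\le\mathcal R(z_*)+B_0/100$. Also $\|w_\tau\|\le e^{c/\gamma}$. These are the only facts that Step 3 used, so the clean error is at least $0.4$.

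Now suppose $0<s\le s_0$. The sample mean of $y$ is at least $\mu_*-3\omega\ge\mu_*/2$. So a constant $z\ge0$ has empirical loss at most $\log2-z\mu_*/2+z^2/2$. Optimizing over $z$ in (5.9) gives $\mathcal L(\theta_\tau)\le\log2-c_2s$.

Since $\ell(f,y)\ge\log2-yf$, the sample mean of $yf$ is at least $c_2s$. Hence $\mathbb E[yf]\ge(c_2-3\omega)s$.

Moreover $|f|\le5s$ everywhere, so (5.8) with $\iota=0$ gives $|\bar f_+-\bar f_-|\le\omega s$. Consequently

$$(c_2-3\omega)s\le\mathbb E[yf]\le(1-\omega)\frac{\beta}{10}\bar f_-+6\omega s.$$

As $\omega\le c_2/20$, this gives $\bar f_-\ge5c_2s$. Since $f\le5s$, we get $P_{-2\gamma}(f>0)\ge c_2$. The true label under $P_{-2\gamma}$ is $-1$, so the clean error is at least $0.4c_2\ge c$. ∎
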